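# Globally Optimal Sensor Subset Selection for Tracking an I.I.D. Process with Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center tracks an i.i.d. process through known linear sensors with known Gaussian noise, under limits on the mean and the peak number of active sensors. It never sees the process itself. Chattopadhyay and Mitra proved convergence to a local optimum when the distribution of the process lies in a known parametric family. Here no such family is assumed. If some admissible set of sensors has full rank, one algorithm meets the budget on every sample path and almost surely attains the globally minimal time-averaged squared error, for every distribution with a finite second moment. Under exponential tails its regret over $T$ slots is $\tilde O(T^{2/(2+\alpha)})$, where $\alpha\in(0,1]$ is an explicit index of the network. For each $\alpha$, this exponent is optimal for some network. For sensors in general position and distributions supported in a sufficiently large ball, the minimax exponent is shown to be $1$, $2/3$ or $1/2$, with explicit thresholds in the two limits, unless one schedule is optimal for all bounded distributions.

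## I. Introduction

A sensor network saves energy by reading only a few sensors in each time slot. Which sensors to read, and how to combine their readings, depends on the distribution of the monitored process. When that distribution is unknown, it has to be learnt from the same noisy readings and within the same budget.

Chattopadhyay and Mitra [1] formulated this problem for an i.i.d. process. Their main result [1, Theorem 5] shows that a combination of Gibbs sampling and stochastic approximation converges almost surely. It assumes a parametric family whose likelihood gradient flow has a globally asymptotically stable equilibrium. The limit is a Gibbs distribution at a fixed temperature, so suboptimal subsets keep positive probability. All sensors are read periodically outside the budget, and no rate is given.

We prove exact global optimality without a parametric model, charge every reading to the budget, and bound the cost of learning from both sides.

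### A. Related Literature

The follow-up [2] also proves local convergence in a parametric model. Identification of the subset with least mean-squared error (MSE) for a Gaussian vector with unknown covariance is studied in [3], [4]. Regret rates $T^{1/2}$ and $T^{2/3}$ occur in learning with costly features [5], [6], where the prediction target is revealed or can be bought. The same exponents classify finite partial monitoring games [7]. We borrow from that theory the idea that hard instances lie near ties between actions. Its theorems do not apply here, because the estimator must also be learnt and the minimum MSE is nonlinear in the distribution.

Learning a posterior mean from noisy data is the empirical Bayes problem [8]; see [9] for Fourier methods and [10] for multivariate rates. The closest statistical work is that of You [11], who uses earlier studies to design a new experiment, and controls predictive densities and posterior-moment numerators by moment expansions. In our problem the learner must collect its own data under the budget, through experiments that may be rank deficient. Transfer between noise levels by Fourier reweighting is taken from [12]. Our Taylor truncation is a form of Hermite moment estimation, as in [13].

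The lower bounds use three classical devices: the divergence decomposition for adaptive sampling [14], signed measures with vanishing projections [15], and sparse two-point priors [16].

### B. Our Contribution

1. If some admissible configuration has full rank, we attain the global optimum almost surely for every distribution with a finite second moment. Under exponential tails the regret is $\tilde O(T^{2/(2+\alpha)})$ (Theorem 1).
2. For every network in general position, we determine the minimax exponent over distributions in a large ball, unless one schedule is always optimal (Theorems 2 and 3). The exponent $2/3$ can be necessary even for a one-parameter Gaussian family (Theorem 4).
3. Under a hard constraint, the full-rank condition is necessary for every network. With exponential tails, every number in $(2/3,1)$ is the minimax exponent of some network (Theorem 5).

These results concern centralized tracking. We do not treat the distributed and Markov settings of [1], or parametric models that are identifiable without a full-rank configuration.

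### C. Organization

Section II gives the model. Section III presents the general algorithm. Section IV treats bounded processes and the optimal rates, and Section V treats the hard constraint. Section VI concludes. All proofs are in the appendices.

## II. System Model

### A. Network, data and sensing model

The vectors $X(t)\in\mathbb R^q$, $t\ge1$, are i.i.d. with unknown law $P$ and finite second moment. When active, sensor $k\in\mathcal N=\{1,\dots,N\}$ reports
$$z_k(t)=H_kX(t)+v_k(t)\in\mathbb R^r,\qquad v_k(t)\sim N(0,\Lambda_k).$$
The matrices $H_k\neq0$ and $\Lambda_k\succ0$ are known. The noises are independent of each other and of the process.

A *configuration* is a set $B\subseteq\mathcal N$. Let $J_B=\sum_{k\in B}H_k^\top\Lambda_k^{-1}H_k$. Write $V_B$ for its range, $J_B^+$ for its pseudoinverse, and $U_B$ for the orthogonal projection onto $V_B$. We say that $B$ has *full rank* if $V_B=\mathbb R^q$. A sufficient statistic for the readings of $B$ is
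$$Y_B=J_B^+\sum_{k\in B}H_k^\top\Lambda_k^{-1}z_k,\qquad Y_B\mid X=x\ \sim\ N(U_Bx,J_B^+).$$
Let $k_B(y|x)$ be this density on $V_B$. For $B=\emptyset$, integration over $V_B$ means evaluation at $0$. For a signed measure $\mu$, put
$$p_B^\mu(y)=\int k_B(y|x)\,\mu(dx),\qquad m_B^\mu(y)=\int x\,k_B(y|x)\,\mu(dx).$$
The posterior mean is $\phi_B^P=m_B^P/p_B^P$, and the minimum MSE is
$$f_P(B)=\mathbb E\|X\|^2-\int_{V_B}\frac{\|m_B^P\|^2}{p_B^P}\,dy.\tag{1}$$

### B. Centralized estimation problem

Fix a peak limit $M\in\{1,\dots,N\}$ and a mean budget $\bar N\in(0,M]$. The *admissible* configurations form the set $\mathcal B=\{B:|B|\le M\}$. A policy, possibly randomized, chooses $B(t)\in\mathcal B$ from past readings, reads these sensors, and outputs $\hat X(t)$. It aims to minimize the time-averaged MSE with at most $\bar N$ active sensors on average. Problem (P1) of [1] is the case $M=N$. The hard-constraint problem (MCP) of [1] is the case $\bar N=M$.

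A *schedule* is an element of the polytope
$$\Pi=\Big\{\pi\in[0,1]^{\mathcal B}:\ \sum_B\pi_B=1,\ \sum_B\pi_B|B|\le\bar N\Big\}.$$
Each vertex of $\Pi$ uses at most two configurations. Put $F(f)=\min_{\pi\in\Pi}\pi\cdot f$.

Given the past and $B(t)$, the MSE in slot $t$ is at least $f_P(B(t))$. Hence $F(f_P)$ is the global optimum, even for a policy that knows $P$. The regret is
$$\mathrm{Reg}_T(P)=\sum_{t\le T}\mathbb E\|X(t)-\hat X(t)\|^2-TF(f_P).$$
A policy is *feasible* for $P$ if $\mathbb E\sum_{t\le T}|B(t)|\le\bar NT$. Its vector $\pi$ of expected configuration frequencies then lies in $\Pi$, and
$$\mathrm{Reg}_T(P)\ge T\big(\pi\cdot f_P-F(f_P)\big)\ge0.\tag{2}$$

For a class $\mathcal P$ of laws, let $\mathcal R_T(\mathcal P)=\inf\sup_{P\in\mathcal P}\mathrm{Reg}_T(P)$. The infimum is over policies feasible for all $P\in\mathcal P$, which may know $T$ and $\mathcal P$. We use the classes
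$$\mathcal K_L=\{P:\|X\|\le L\text{ a.s.}\}\ \subset\ \mathcal E_L=\{P:\mathbb Ee^{\|X\|/L}\le e\}.$$
Positive constants $c,K$ may change from line to line. They may depend on the network, $M$, $\bar N$ and $L$, but not on $T$.

### C. The coverage index

Let $\sigma_B(\xi)=\xi^\top J_B^+\xi$ for $\xi\in V_B$, and $\sigma_B(\xi)=\infty$ otherwise. This is the least noise variance of a linear unbiased estimate of $\xi\cdot X$ from $B$. Define
$$\alpha=\inf_{\xi,u}\ \frac{\min_{B\in\mathcal B}\sigma_B(\xi)}{\min_{C\in\mathcal B:\,J_Cu\ne0}\sigma_C(\xi)}\ \in[0,1].\tag{3}$$
The infimum is over nonzero $u\in\mathbb R^q$ and nonzero $\xi\in\bigcup_{B\in\mathcal B}V_B$, and an empty minimum is $\infty$. Thus $\alpha$ is the fraction of precision about $\xi\cdot X$ that can always be kept when the sensors must also respond to a prescribed direction $u$.

**Lemma 1.** *We have $\alpha>0$ if and only if some admissible configuration has full rank. If every configuration of size $M$ has full rank, then $\alpha=1$.*

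*Proof.* See Appendix A. ∎

In particular, $\alpha=1$ in problem (P1) whenever the whole network has full rank.

## III. Centralized Tracking of an IID Process: Unknown Distribution

### A. The proposed algorithm

The algorithm works in epochs $j=1,2,\dots$. In epoch $j$, put $n=n_j=\lceil2^{2j/(2+\alpha)}\rceil$ and $D=j^2$.

*1) Probing.* Read each configuration $C$ of size $M$ in $n$ slots, obtaining $Y_{C,1},\dots,Y_{C,n}$. Precede each reading by $\lceil M/\bar N\rceil$ idle slots. Output $0$ in all these slots.

*2) Density estimates.* Let $\Phi_0(\xi)=\mathbb Ee^{\mathrm i\xi\cdot X}$ and $\Phi_1(\xi)=\mathbb E[Xe^{\mathrm i\xi\cdot X}]$. On $V_B$, the Fourier transforms of $p_B^P$ and $m_B^P$ are $\Phi_0e^{-\sigma_B/2}$ and $\Phi_1e^{-\sigma_B/2}$. For $\xi\in V_C$, put
$$\big(\hat\Phi_{0,C}(\xi),\hat\Phi_{1,C}(\xi)\big)=\frac1n\sum_{l=1}^n\big(1,\ Y_{C,l}-\mathrm iJ_C^+\xi\big)\,e^{\mathrm i\xi\cdot Y_{C,l}+\sigma_C(\xi)/2}.\tag{4}$$
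For $B\in\mathcal B$ and $\xi\in V_B$, let $\mathcal C=\{C:|C|=M,\ \alpha\sigma_C(\xi)\le\sigma_B(\xi)\}$, and set
$$\hat\Phi_0=\frac1{|\mathcal C|}\sum_{C\in\mathcal C}\hat\Phi_{0,C},\qquad\hat\Phi_1=\Big(\sum_{C\in\mathcal C}U_C\Big)^{-1}\sum_{C\in\mathcal C}\hat\Phi_{1,C}.\tag{5}$$
Appendix B shows that the inverse exists when $\alpha>0$. Let $(\tilde p_B,\hat m_B)$ be the real part of the inverse Fourier transform on $V_B$ of
$$(\hat\Phi_0,\hat\Phi_1)\,e^{-\sigma_B/2}\,\mathbf 1\{\sigma_B\le\alpha\log n\},\tag{6}$$
and put $\hat p_B=\max(\tilde p_B,1/n)$.

*3) Estimators and schedule.* For $\|y\|\le D$, let $\hat\phi_B(y)$ be the projection of $\hat m_B(y)/\hat p_B(y)$ onto the ball of radius $D$. Elsewhere put $\hat\phi_B(y)=0$. Define
$$\hat S_B(\phi)=\int\big(\|\phi\|^2\hat p_B-2\phi\cdot\hat m_B\big)\,dy.$$
Choose a vertex $\pi^{(j)}$ of $\Pi$ that minimizes $\sum_B\pi_B\hat S_B(\hat\phi_B)$.

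*4) Tracking.* Let $B''$ be the largest configuration used by $\pi^{(j)}$, and let $\varrho$ be its weight. For $l=1,\dots,2^j$, use $B''$ if $\lfloor l\varrho\rfloor>\lfloor(l-1)\varrho\rfloor$, and use the other configuration of $\pi^{(j)}$ otherwise. When $B$ is used, output $\hat\phi_B(Y_B)$.

> **Algorithm 1.** For $j=1,2,\dots$, perform Steps 1–4 in order.

### B. Complexity of Algorithm 1

Up to time $T$, probing occupies $O(T^{2/(2+\alpha)})$ slots. Steps 2 and 3 run through all of $\mathcal B$, but only $O(\log T)$ times. The algorithm analyzed in [1] makes such a pass at a fixed period. We treat the integrals as exact and make no claim of polynomial complexity in $N$ or $q$.

### C. Convergence of Algorithm 1

**Assumption 1.** Some admissible configuration has full rank.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies $\sum_{t\le T}|B(t)|\le\bar NT$ for every $T$ on every sample path. Moreover:*

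*(a) For every $P$ with finite second moment, $\mathrm{Reg}_T(P)=o(T)$ and*
$$\frac1T\sum_{t\le T}\|X(t)-\hat X(t)\|^2\to F(f_P)\quad\text{almost surely.}$$
*Almost surely, $\pi^{(j)}$ is an optimal schedule for all large $j$.*

*(b) For every $L>0$ and $T\ge2$,*
$$\sup_{P\in\mathcal E_L}\mathrm{Reg}_T(P)\le KT^{2/(2+\alpha)}(\log T)^{2q+5}.$$

*Proof.* See Appendix B. ∎

*Remark 1.* The algorithm knows neither $T$ nor $L$. For a full-rank network in problem (P1), part (a) applies to every parametric model with finite second moments. It needs no smoothness, no stability of a likelihood flow, and no assumption on Lagrange multipliers.

## IV. Centralized Tracking of an IID Process: Bounded Support and Optimal Rates

### A. The proposed algorithm

For a bounded process, any one full-rank configuration carries enough information about all the others. Suppose that $n\ge16$ readings of such a configuration $C$ are available, and put $\ell=\lceil2\log n/\log\log n\rceil$.

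In (4), replace $\xi$ by $z\xi$ and $\sigma_C(\xi)$ by $z^2\sigma_C(\xi)$. This gives entire functions of $z\in\mathbb C$. Let $(\hat\Phi_0(\xi),\hat\Phi_1(\xi))$ be their Taylor polynomials of degree $\ell$ about $0$, evaluated at $z=1$.

> **Algorithm 2.** Run Algorithm 1 with these estimates in place of (5), and with $\alpha$ replaced by $1$.
>
> - If every configuration of size $\lceil\bar N\rceil$ has full rank, omit probing. In Step 3, allow only vertices with $\sum_B\pi_B|B|=\bar N$. As data in epoch $j$, use the readings of the configuration $B''$ of epoch $j-1$, and let $n$ be their number.
> - Otherwise, probe only one fixed admissible configuration of full rank.
>
> In an epoch with $n<16$, use any allowed vertex and output $0$.

### B. Convergence of Algorithm 2

**Theorem 2.** *Under Assumption 1, Algorithm 2 meets the budget at all times on every sample path. For every $L$, its worst-case regret on $\mathcal K_L$ is at most $T^{2/3+o(1)}$. If every configuration of size $\lceil\bar N\rceil$ has full rank, it is at most $T^{1/2+o(1)}$.*

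*Proof.* See Appendix C. ∎

### C. Optimality of the rates

The network is in *general position* if $\operatorname{rank}J_B=\min(r|B|,q)$ for every $B\subseteq\mathcal N$. This holds for Lebesgue-almost every $(H_1,\dots,H_N)$. It also holds when each sensor reads a different coordinate of $X$.

**Theorem 3.** *Let the network be in general position, and put $b=\lceil\bar N\rceil$. There is $L_0$ such that the following hold for every $L\ge L_0$ and all large $T$.*

*(a) If $rM<q$, then $\mathcal R_T(\mathcal K_L)=\Theta(T)$.*

*(b) If $rb<q\le rM$, then*
$$cT^{2/3}\le\mathcal R_T(\mathcal K_L)\le\mathcal R_T(\mathcal E_L)\le KT^{2/3}(\log T)^{2q+5}.$$

*(c) If $q\le rb$ and no single schedule is optimal for all bounded laws, then*
$$cT^{1/2}\le\mathcal R_T(\mathcal K_L)\le T^{1/2+o(1)}.$$
*No such schedule exists when $M\ge2$ and $\bar N<M$.*

*Proof.* See Appendices D and E. ∎

*Remark 2.* Consider problem (P1) for a full-rank network in general position, with $N\ge2$ and $\bar N<N$. The minimax exponent on a large ball is $2/3$ if $r\lceil\bar N\rceil<q$, and $1/2$ otherwise.

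A parametric assumption does not in general improve the exponent $2/3$.

**Theorem 4.** *Let $q=N=M=3$ and $\bar N=1$, and let $z_k=X_k+v_k$ with unit noise variances. Let $\mathcal G$ consist of the centered Gaussian laws with covariance*
$$\begin{pmatrix}2&1&1+\theta\\1&2&1-\theta\\1+\theta&1-\theta&2\end{pmatrix},\qquad|\theta|\le\tfrac12 .$$
*Then $\mathcal R_T(\mathcal G)\ge cT^{2/3}$ for all large $T$.*

*Proof.* See Appendix F. ∎

## V. Tracking under a Hard Constraint

Now let $\bar N=M$, and drop general position. A rank-deficient configuration may then measure some direction more precisely than every full-rank one. For unbounded processes this can change the exponent.

**Theorem 5.** *Let $\bar N=M$. For every network there is $L_0$ such that the following hold for $L\ge L_0$.*

*(a) If $\alpha=0$, then $\mathcal R_T(\mathcal K_L)=\Theta(T)$.*

*(b) If $0<\alpha<1$, then $T^{1-\alpha/2-o(1)}\le\mathcal R_T(\mathcal E_L)\le T^{2/(2+\alpha)+o(1)}$.*

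*(c) Let $a\in(0,1)$, and let $h_1,h_2\in\mathbb R^2$ be unit vectors with $\sqrt a<h_1\cdot h_2<1$. The three-sensor network with $M=1$ and*
$$J_{\{1\}}=h_1h_1^\top/a,\qquad J_{\{2\}}=h_2h_2^\top/a,\qquad J_{\{3\}}=I$$
*has $\alpha=a$ and $\mathcal R_T(\mathcal E_L)=T^{2/(2+\alpha)+o(1)}$.*

*Proof.* See Appendix G. ∎

*Remark 3.* By (a), Assumption 1 is necessary for sublinear regret under a hard constraint. By (c) and Theorem 3(b), the exponent in Theorem 1 cannot be lowered for any value of $\alpha$. On the networks in (c), bounded laws allow regret $T^{2/3+o(1)}$, so exponential tails are polynomially harder.

## VI. Conclusions

When some admissible configuration has full rank, the globally optimal tracking error can be reached without a model for the process and without exceeding the budget. The cost of learning depends on ranks for bounded processes and networks in general position. For processes with exponential tails, it can also depend on noise ratios through $\alpha$.

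Two gaps remain for exponential tails. In the regime of Theorem 3(c), we only locate the exponent in $[1/2,2/3]$. For an individual network in Theorem 5(b), we only locate it in $[1-\alpha/2,\ 2/(2+\alpha)]$.

## Appendix A: Proof of Lemma 1

We have $\sigma_B(\xi)=\sup_x(2\xi\cdot x-x^\top J_Bx)$. Adding sensors therefore cannot increase $\sigma_B(\xi)$, and it preserves $J_Bu\ne0$. So both minima in (3) may be restricted to configurations of size $M$. If all of these have full rank, the two minima agree and $\alpha=1$.

If an admissible $C$ has full rank, every ratio in (3) is at least $\lambda_{\min}(J_C)/\lambda_{\max}(J_{\mathcal N})>0$.

Otherwise, take a range $V_B$ that is maximal under inclusion. Choose a nonzero $\xi\in V_B$ that lies in no different range $V_C$, and a nonzero $u\perp V_B$. The denominator in (3) is then infinite, so $\alpha=0$. ∎

## Appendix B: Proof of Theorem 1

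In this appendix, constants may also depend on an upper bound for $\mathbb E\|X\|^2$.

*1) The budget.* The idle slots pay for each probe in advance. The first $l$ slots of a tracking stage use the larger configuration $\lfloor l\varrho\rfloor$ times, so they activate at most $l\bar N$ sensors in total.

*2) The density estimates.* For $W\sim N(0,J_C^+)$ and $\xi\in V_C$,
$$\mathbb Ee^{\mathrm i\xi\cdot W}=e^{-\sigma_C(\xi)/2},\qquad\mathbb E\big[(W-\mathrm iJ_C^+\xi)e^{\mathrm i\xi\cdot W}\big]=0.$$
Hence (4) has mean $(\Phi_0,U_C\Phi_1)$.

By (3) and Appendix A, every $u\ne0$ satisfies $U_Cu\ne0$ for some $C\in\mathcal C$. For $\xi=0$ this follows from Assumption 1. So the matrix in (5) is invertible, and (5) is unbiased. Only finitely many such matrices occur. By the definition of $\mathcal C$, the total variance of (5) is at most $K(1+\|\xi\|^2)e^{\sigma_B(\xi)/\alpha}/n$.

Since $\Phi_0$ and $\Phi_1$ are bounded, Plancherel's theorem gives
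$$\begin{aligned}\mathbb E\big(\|\tilde p_B-p_B^P\|_2^2+\|\hat m_B-m_B^P\|_2^2\big)&\le\frac Kn\int_{\sigma_B\le\alpha\log n}(1+\|\xi\|^2)e^{(1/\alpha-1)\sigma_B}d\xi+K\int_{\sigma_B>\alpha\log n}e^{-\sigma_B}d\xi\\&\le Kn^{-\alpha}(\log n)^{q/2+1}.\end{aligned}\tag{7}$$

*3) One epoch.* Let $\mathcal D_B$ be the set of rules $\phi:V_B\to\mathbb R^q$ that satisfy $\|\phi\|\le D$ and vanish for $\|y\|>D$. Define $S_B$ like $\hat S_B$, using $p_B^P$ and $m_B^P$. The MSE of $\phi$ is then $\mathbb E\|X\|^2+S_B(\phi)$. By pointwise minimization, $\hat\phi_B$ minimizes $\hat S_B$ over $\mathcal D_B$.

Put $\epsilon_j=\max_B\sup_{\mathcal D_B}|\hat S_B-S_B|$. We have $|\hat p_B-p_B^P|\le|\tilde p_B-p_B^P|+1/n$. Cauchy–Schwarz on the ball of radius $D$, together with (7), gives
$$(\mathbb E\epsilon_j^2)^{1/2}\le KD^{2+q/2}n_j^{-\alpha/2}j^{q/4+1/2}+KD^{2+q}/n_j\le Kj^{2q+5}n_j^{-\alpha/2}.\tag{8}$$

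Set $\phi_B^P$ to zero wherever $\|\phi_B^P\|>D$ or $\|y\|>D$. The resulting rule lies in $\mathcal D_B$, and its MSE exceeds $f_P(B)$ by at most
$$a_j=\max_B\mathbb E\Big[\|\phi_B^P(Y_B)\|^2\,\mathbf 1\big\{\max(\|\phi_B^P(Y_B)\|,\|Y_B\|)>j^2\big\}\Big].$$
By dominated convergence, $a_j\to0$. On $\mathcal E_L$, conditional Jensen gives $\mathbb Ee^{\|\phi_B^P(Y_B)\|/L}\le e$, so $a_j\le Ke^{-j^2/K}$.

Comparing Step 3 with an optimal schedule that uses these truncated rules yields
$$\pi^{(j)}\cdot f_P\le\mathbb E\|X\|^2+\sum_B\pi_B^{(j)}S_B(\hat\phi_B)\le F(f_P)+2\epsilon_j+a_j.\tag{9}$$

*4) Completing the proof.* Let $e_t$ be the conditional MSE in slot $t$ given the past. In any initial part of a tracking stage, rounding changes the number of uses of each configuration by less than one, which costs at most $Kj^4$. The pathwise budget and (9) therefore give
$$0\le\sum_{t\le T}e_t-TF(f_P)\le\sum_{j\le1+\log_2T}\big(Kn_j+Kj^4+2^j(2\epsilon_j+a_j)\big).\tag{10}$$
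Taking expectations and using (8) proves (b). It also proves $\mathrm{Reg}_T(P)=o(T)$ in (a).

By (8), $\sum_j\mathbb E\epsilon_j^2<\infty$, so $\epsilon_j\to0$ almost surely. The right side of (10) is then $o(T)$ almost surely. As $\Pi$ has finitely many vertices, (9) shows that $\pi^{(j)}$ is eventually optimal.

Finally, the squared error equals $\|X(t)\|^2+\eta_t$, where $\eta_t=\|\hat X(t)\|^2-2\hat X(t)\cdot X(t)$ satisfies $\mathbb E\eta_t^2\le K(1+\log t)^8$. Apply the i.i.d. strong law to the first term and the martingale strong law to the second. They show that $\sum_{t\le T}(\|X(t)-\hat X(t)\|^2-e_t)=o(T)$ almost surely. ∎

## Appendix C: Proof of Theorem 2

All bounds below are uniform over $P\in\mathcal K_L$ and over the retained frequencies, which satisfy $\|\xi\|^2\le K\log n$.

The entire functions in Section IV-A have means $\Phi_0(z\xi)$ and $\Phi_1(z\xi)$. Put $\rho=1/\log\log n$. On the circle $|z|=\rho$, each summand has second moment at most $K\exp(K\rho^2\|\xi\|^2)=n^{o(1)}$.

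By Cauchy's coefficient formula and Minkowski's inequality, the Taylor coefficient of order $l$ has standard deviation at most $\rho^{-l}n^{-1/2+o(1)}$. Since $(\ell+1)\rho^{-\ell}=n^{o(1)}$, the estimates have standard deviation at most $n^{-1/2+o(1)}$.

The bias is the mean Taylor remainder of $(1,X)e^{\mathrm i\xi\cdot X}$. It is at most
$$(1+L)\frac{(L\|\xi\|)^{\ell+1}}{(\ell+1)!}\le(1+L)\Big(\frac{K\sqrt{\log n}}{\ell+1}\Big)^{\ell+1}=n^{-1+o(1)}.$$
So the left side of (7) is at most $n^{-1+o(1)}$, and $\mathbb E\epsilon_j\le j^Kn^{-1/2+o(1)}$. With probing, $n=\lceil2^{2j/3}\rceil$, and (10) gives regret at most $T^{2/3+o(1)}$.

Now suppose that every configuration of size $\lceil\bar N\rceil$ has full rank. Adding sensors never increases $f_P$, so some optimal vertex uses the whole budget, and (9) still holds.

Every allowed vertex has $|B''|\ge\lceil\bar N\rceil$, and its weight $\varrho$ is bounded below by a positive constant. For large $j$, epoch $j-1$ therefore supplies $n\ge c2^j$ readings of a full-rank configuration. These are i.i.d. given the history before that epoch. Thus $\mathbb E\epsilon_j\le2^{-j/2+o(j)}$, and (10) without its probing term gives $T^{1/2+o(1)}$. The budget argument is unchanged. ∎

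## Appendix D: Tools for the Lower Bounds

A *path* is a weakly continuous family of laws $(Q_\tau)_{0\le\tau\le1}$ supported in one ball. We use three elementary facts.

- The map $P\mapsto f_P(B)$ is concave, being an infimum of linear functions. It is translation invariant and depends on $B$ only through $J_B$.
- By (1) and dominated convergence, $f$ is continuous along a path, also after mixing with a fixed law. If $G$ is bounded, $\mu$ has mass zero and $|\mu|\le G$, then $f_{G+\theta\mu}$ is analytic for $|\theta|<1$. This follows from (1), because $|p_B^\mu|\le p_B^G$ and $\|m_B^\mu\|,\|m_B^G\|\le Kp_B^G$.
- If $f'$ is close enough to $f$, every vertex optimal for $f'$ is optimal for $f$.

**Lemma 2.** *There is $c_0>0$, depending only on $\Pi$, with the following property. Let the laws $P_\pm$ have MSE vectors $f_\pm$, and put*
$$\Delta=2F\big(\tfrac12(f_++f_-)\big)-F(f_+)-F(f_-).$$
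*Let $\mathcal S\subseteq\mathcal B$ and $\gamma,I_1>0$. Suppose that every vertex $v$ not supported in $\mathcal S$ satisfies $v\cdot f_+-F(f_+)\ge\gamma$. Suppose also that $\mathrm{KL}(p_C^{P_+}\|p_C^{P_-})$ is at most $I_1$ for all $C$, and at most $c_0/T$ for $C\in\mathcal S$. Then every policy feasible for both laws satisfies*
$$\mathrm{Reg}_T(P_+)+\mathrm{Reg}_T(P_-)\ge\min(T\Delta/2,\ c_0\gamma/I_1).$$
*Moreover, if $v$ and $v'$ are both optimal for a vector $f_0$, then*
$$\Delta\ge\tfrac12|(v-v')\cdot(f_+-f_-)|-2\|f_++f_--2f_0\|_\infty.\tag{11}$$

*Proof.* Triangulate $\Pi$ using only its vertices. Barycentric coordinates give $\pi=\sum_va_v(\pi)v$, where the probability vector $a(\pi)$ is Lipschitz in $\pi$.

Let $\pi^\pm$ be the expected frequencies under $P_\pm$, and assume $\mathrm{Reg}_T(P_+)\le c_0\gamma/I_1$. By (2), $T\sum_{C\notin\mathcal S}\pi_C^+\le c_0/I_1$. By the chain rule [14, Lemma 15.1], the divergence between the two laws of the history is
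$$T\sum_C\pi_C^+\,\mathrm{KL}(p_C^{P_+}\|p_C^{P_-})\le2c_0.$$
Pinsker's inequality gives $\|\pi^+-\pi^-\|_1\le2\sqrt{c_0}$. For small $c_0$ it follows that $\sum_v\min(a_v(\pi^+),a_v(\pi^-))\ge1/2$.

For every vertex, the two gaps $v\cdot f_\pm-F(f_\pm)$ are nonnegative and sum to at least $\Delta$. By (2), the regrets sum to at least $T\Delta/2$.

For (11), put $\bar f=(f_++f_-)/2$. Both $v$ and $v'$ are within $2\|\bar f-f_0\|_\infty$ of optimal for $\bar f$. Now use $F(f_+)\le v\cdot f_+$ and $F(f_-)\le v'\cdot f_-$, and then exchange $v$ and $v'$. ∎

Fix a unit vector $u_0$ with $H_ku_0\ne0$ for all $k$.

**Lemma 3.** *Let the laws $Q$ and $G$ each satisfy $\mathbb Ee^{\|X\|^2/A}\le A$. For $0\le w\le1$ and $R\ge1$, put $P=(1-w)Q+w\,G*\delta_{Ru_0}$. For $B\ne\emptyset$,*
$$0\le f_P(B)-(1-w)f_Q(B)-wf_G(B)\le Ke^{-R^2/K},$$
*where $K$ depends only on $A$ and the network. For $B=\emptyset$, the middle expression equals $w(1-w)\|Ru_0+\mathbb E_GX-\mathbb E_QX\|^2$.*

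*Proof.* The lower bound is concavity, and the last claim is the variance decomposition.

For the upper bound, guess the translated component when $u_0\cdot Y_B>R\|U_Bu_0\|^2/2$. The guess is wrong with probability at most $Ke^{-R^2/K}$. Truncate the posterior means for $Q$ and $G$ to zero where their norms exceed $R$. Apply the rule of the guessed component, translated if necessary.

By conditional Jensen, truncation costs at most $Ke^{-R^2/K}$. After a wrong guess the loss is at most $(\|X\|+2R)^2$, and Cauchy–Schwarz bounds this contribution by $Ke^{-R^2/K}$. ∎

Let $Q^x=(\delta_x+\delta_{-x})/2$. Its posterior mean is $x\tanh(x^\top J_By)$. With $W\sim N(0,1)$, direct calculation gives
$$f_{Q^x}(B)=\|x\|^2g(x^\top J_Bx),\qquad g(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sW)=\frac12\int_{\mathbb R}\frac{e^{-s(1+k^2)/2}}{\cosh(\pi k/2)}\,dk.$$
The last step uses the Fourier transform of $\operatorname{sech}$ [17]. So $g$ is positive, strictly decreasing and strictly convex, and
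$$g(s+s')\le e^{-s'/2}g(s)\qquad(s,s'\ge0).\tag{12}$$

**Lemma 4.** *Put $b=\lceil\bar N\rceil$.*

*(i) Suppose that $H_kx\ne0$ for at least $b$ sensors. Every optimal schedule for $Q^x$ uses only sizes $b-1$ and $b$. It gives positive weight to size $b$, and the sets of that size which it uses maximize $x^\top J_Cx$ over $|C|=b$.*

*(ii) For some bounded law, every optimal schedule gives weight $\bar N/M$ to size $M$ and the remaining weight to $\emptyset$.*

*(iii) Suppose that $J_B$ is maximal in the positive semidefinite order among admissible configurations. Then some bounded law $Q$ has $f_Q(B)<f_Q(C)$ for all $C\in\mathcal B$ with $J_C\ne J_B$.*

*Proof.* (i) Order the numbers $x^\top J_{\{k\}}x$ as $a_1\ge a_2\ge\cdots$. The least MSE at size $l$ is $F_l=\|x\|^2g(a_1+\dots+a_l)$. The decrements $d_l=F_{l-1}-F_l$ satisfy $d_l\ge d_{l+1}$, strictly when $a_l>0$. With $\lambda=d_b>0$, the minimizers of $F_l+\lambda l$ are therefore exactly $b-1$ and $b$.

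Every schedule satisfies
$$\pi\cdot f_{Q^x}\ge\sum_C\pi_C\big(f_{Q^x}(C)+\lambda|C|\big)-\lambda\bar N\ge F_b+\lambda(b-\bar N).$$
Mixing best sets of sizes $b-1$ and $b$ attains equality. Equality forces the mean size to be $\bar N>b-1$, and forces each set used to minimize $f_{Q^x}(C)+\lambda|C|$.

(ii) The maximizers of $u_0^\top J_Cu_0$ over $\mathcal B$ have size $M$. Take a multiple $x_1$ of $u_0$ such that $a_C=x_1^\top J_Cx_1$ exceeds $1$ at the maximizers and is below $1$ elsewhere. Consider the law $(1-\epsilon)\delta_0+\epsilon\delta_x$, where $x=\sqrt{2\lambda}\,x_1$ and $\lambda=\log((1-\epsilon)/\epsilon)$.

Its MSE under $C$ is $\epsilon\|x\|^2\,\mathbb E[\mathbb P(X=0\mid Y_C)\mid X=x]$. Given $X=x$, the posterior log-odds of $x$ are distributed as $\lambda(a_C-1)+\sqrt{2\lambda a_C}\,W$. So the MSE divided by $\epsilon\|x\|^2$ tends to $\mathbf 1\{a_C<1\}$ as $\epsilon\to0$. The optimal schedules for this limit have the stated form, and hence so do those for small $\epsilon$.

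(iii) For each such $C$, choose $x_C$ with $a_C=x_C^\top J_Cx_C<x_C^\top J_Bx_C=1$. Let $Q$ be the uniform mixture of translates of the $l$ laws $Q^{\sqrt t\,x_C}$. Concavity gives $f_Q(C)\ge(t/l)\|x_C\|^2g(ta_C)$.

Add the translates one at a time, each far from the earlier ones. By Lemma 3, $f_Q(B)$ can be made arbitrarily close to $(t/l)g(t)\sum_C\|x_C\|^2$. By (12), a large $t$ proves the claim. ∎

**Lemma 5.** *Suppose that no admissible configuration has full rank. Suppose also that, for some bounded law $Q$, every optimal vertex uses a configuration whose range is maximal under inclusion. Then $\mathcal R_T(\mathcal K_L)=\Theta(T)$ for all large $L$.*

*Proof.* Let $V_1,\dots,V_l$ be the distinct maximal ranges. Choose nonzero $u_i\perp V_i$ with $u_i\not\perp V_j$ for $j\ne i$. Let $\mu_0$ be the convolution of the measures $\delta_{u_i}-\delta_0$. Each $k_C(y|\cdot)$ is invariant along some $u_i$, so $p_C^{\mu_0}=0$ for all $C$.

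If $V_B=V_i$, then $m_B^{\mu_0}$ has Fourier transform
$$u_i\,e^{-\sigma_B(\xi)/2}\prod_{j\ne i}(e^{\mathrm i\xi\cdot u_j}-1),$$
which does not vanish identically on $V_i$.

Put $\mu=\eta\mu_0/\|\mu_0\|$, where $\|\mu_0\|$ is the mass of $|\mu_0|$. Put $P_0=(1-\eta)Q+|\mu|$ and $P_\pm=P_0\pm\mu$. By (1),
$$f_{P_0}(C)-\tfrac12\big(f_{P_+}(C)+f_{P_-}(C)\big)=\int\frac{\|m_C^\mu\|^2}{p_C^{P_0}}\ge0,$$
with strict inequality when $V_C$ is maximal. For small $\eta>0$, a vertex optimal for $P_0$ is optimal for $Q$. Evaluating this vertex under $P_\pm$ gives
$$c:=2F(f_{P_0})-F(f_{P_+})-F(f_{P_-})>0.$$

The observed history has the same law under $P_+$, $P_-$ and $P_0$. Given the history, the MSE in a slot is linear in the law of $X(t)$. So the total errors under $P_\pm$ average to the total error under $P_0$, which is at least $TF(f_{P_0})$. The two regrets therefore sum to at least $cT$. Staying idle and outputting $0$ gives the upper bound. ∎

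The next lemma turns a change of optimal schedule along a path into a tie that a small perturbation breaks at first order.

**Lemma 6.** *Let $G$ be a bounded law, and let $\mu$ have zero mass and zero first moment, with $|\mu|\le G$. Put $d=\frac{d}{d\theta}f_{G+\theta\mu}\big|_{\theta=0}$. Let $(Q_\tau)$ be a path such that the sets*
$$A_\tau=\{v\cdot d:\ v\text{ is a vertex optimal for }Q_\tau\}$$
*have empty intersection. Then $\mathcal R_T(\mathcal K_L)\ge cT^{1/2}$ for all large $L$ and $T$.*

*Let $\mathcal S$ be the set of configurations used by vertices that are optimal somewhere on the path. If also $p_C^\mu=0$ for all $C\in\mathcal S$, then the bound improves to $cT^{2/3}$.*

*Proof.* Put $w=R^{-3}$ and $P_{\tau,\theta}=(1-w)Q_\tau+w(G+\theta\mu)*\delta_{Ru_0}$. By Lemma 3, as $R\to\infty$,
$$f_{P_{\tau,\theta}}\to f_{Q_\tau},\qquad w^{-1}(f_{P_{\tau,\theta}}-f_{P_{\tau,0}})\to f_{G+\theta\mu}-f_G,$$
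uniformly in $\tau$ and $|\theta|\le1$. For the empty configuration, the second limit uses that $\mu$ has zero first moment.

Let $\dot f_\tau$ be the derivative of $f_{P_{\tau,\theta}}$ at $\theta=0$. By concavity, each of its coordinates lies between the difference quotients at $\theta$ and $-\theta$. Letting $R\to\infty$ and then $\theta\to0$ shows that $\dot f_\tau/w\to d$ uniformly in $\tau$.

Define $A'_\tau$ like $A_\tau$, using optimality for $P_{\tau,0}$. Fix $R$ so large that:

1. $(v-v')\cdot\dot f_\tau\ne0$ for all $\tau$ and all vertices with $(v-v')\cdot d\ne0$.
2. Every vertex optimal for some $P_{\tau,0}$ is supported in $\mathcal S$. This is possible because the other vertices have gaps bounded away from zero on the path.
3. The sets $A'_\tau$ have empty intersection. This is possible because finitely many $A_\tau$ already have empty intersection, and $A'_\tau\subseteq A_\tau$ at those points for large $R$.

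The finitely many closed sets $\{\tau:a\in A'_\tau\}$ cover $[0,1]$, and none equals $[0,1]$. By connectedness, two of them meet. At a common point $\tau$, two vertices $v,v'$ are optimal for $P_{\tau,0}$ and satisfy $(v-v')\cdot\dot f_\tau\ne0$.

Take $P_\pm=P_{\tau,\pm\theta}$. These laws lie in a ball that does not depend on $\theta$. For small $\theta>0$, analyticity and (11) give $\Delta\ge c\theta$. Also $\mathrm{KL}\le\chi^2\le4\theta^2/(1-\theta)\le8\theta^2$ for every configuration.

For the first claim, apply Lemma 2 with all of $\mathcal B$ in place of $\mathcal S$, with $\gamma=1$ and $\theta=(c_0/(8T))^{1/2}$. For the second, the divergences vanish on $\mathcal S$, and item 2 supplies a fixed $\gamma>0$ for small $\theta$. Apply Lemma 2 with $\theta=T^{-1/3}$. ∎

## Appendix E: Proof of Theorem 3

*1) Part (a).* Configurations of size $M$ have the largest admissible rank, so their ranges are maximal. Apply Lemma 5 with the law of Lemma 4(ii).

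*2) Part (b).* The upper bound is Theorem 1, since $\alpha=1$ by Lemma 1. For the lower bound we construct the path and the perturbation required by Lemma 6.

*The path.* Let $\Omega$ be the set of $x$ with $H_kx\ne0$ for at least $b$ sensors. Its complement is the union of the spaces $\ker J_A$ with $|A|=N-b+1\ge2$. Since $q\ge2$, these have codimension at least two. So $\Omega$ is open, dense and path connected.

If $|B|=b$, $|C|\le b$ and $C\ne B$, then adding a sensor of $B\setminus C$ to $C$ raises its rank. Hence
$$\ker J_C\not\subseteq\ker J_B.\tag{13}$$
In particular, the matrices of the sets of size $b$ are distinct. Choose $x_1\in\Omega$ at which $x_1^\top J_Cx_1$ has a unique maximizer $B$ among these sets.

Near a nonzero vector of $\ker J_B$, the set $B$ is not a maximizer, because the whole network has full rank. Choose $x_0\in\Omega$ there. Join $x_0$ to $x_1$ by a curve $x_\tau$ in $\Omega$, and put $Q_\tau=Q^{x_\tau}$. By Lemma 4(i), every $C\in\mathcal S$ has $|C|\le b$. Every optimal vertex at $\tau=1$ uses $B$, and none at $\tau=0$ does.

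*The perturbation.* Choose a nonzero $u\in\ker J_B$. For each $C\ne B$ with $|C|\le b$, including $\emptyset$, use (13) to choose $w_C\in\ker J_C\setminus\ker J_B$. For a point $x_*$ chosen below, let $\nu$ be the convolution of $\delta_{x_*}$ with two copies of each $\delta_{w_C}-\delta_0$. Put $\mu_0=\nu*(\delta_u-\delta_0)$.

The measure $\mu_0$ has at least three difference factors, so it annihilates polynomials of degree at most two. For each of the above $C$, the function $(1,x)k_C(y|x)$ is affine along $w_C$. Thus $p_C^{\mu_0}=0$ and $m_C^{\mu_0}=0$. For $B$ we have $p_B^{\mu_0}=0$ and $m_B^{\mu_0}=u\,p_B^\nu$.

Choose $x$ with $u\cdot x\ne0$ and $x^\top J_Bw_C\ne0$ for all these $C$. Put $\psi(t)=\mathbb E\tanh(t+\sqrt{x^\top J_Bx}\,W)$. Then
$$\int(u\cdot\phi_B^{Q^x})\,p_B^\nu\,dy=(u\cdot x)\int\psi(x^\top J_Bx')\,\nu(dx').\tag{14}$$
The last integral is an iterated difference of $\psi$ with nonzero steps, evaluated at $x^\top J_Bx_*$.

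The function $\psi$ is bounded and strictly increasing, so its first difference is nonzero and vanishes at infinity. A nonzero function that vanishes at infinity is not periodic. Each further difference is therefore again a nonzero function that vanishes at infinity. Choose $x_*$ so that (14) is nonzero.

Put $\mu=\eta\mu_0/\|\mu_0\|$ and $G=(1-\eta)Q^x+|\mu|$. As $\eta\to0$, $\phi_B^G$ tends to $\phi_B^{Q^x}$ pointwise and boundedly. For small $\eta>0$, (1) and (14) give
$$d(B)=-\frac{2\eta}{\|\mu_0\|}\int(u\cdot\phi_B^G)\,p_B^\nu\,dy\ne0,$$
while $d(C)=0$ for every other $C$ with $|C|\le b$. Hence $A_0=\{0\}$ and $0\notin A_1$. Lemma 6 gives the bound $cT^{2/3}$.

*3) Part (c).* The upper bound is Theorem 2.

Call two vertices *equivalent* if they give the same total weight to each matrix $J$. Equivalent vertices have equal MSE under every law. Choose $x_1$ so that distinct matrices $J_C$ give distinct values $x_1^\top J_Cx_1$, and put $x=\sqrt t\,x_1$. For inequivalent $v,v'$, (12) shows that one term dominates $(v-v')\cdot f_{Q^x}$ as $t\to\infty$. Fix $t$ so that all these numbers are nonzero.

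Let $G_s=(1-s)\delta_0+sQ^x$. For inequivalent $v,v'$, the function $s\mapsto(v-v')\cdot f_{G_s}$ is continuous on $[0,1]$ and analytic on $(0,1)$. It vanishes at $0$ but not at $1$. So there is one $s\in(0,1)$ at which all these functions have nonzero derivative. Take $G=G_s$ and $\mu=\min(s,1-s)(Q^x-\delta_0)$. Then $v\cdot d=v'\cdot d$ only if $v$ and $v'$ are equivalent.

For each vertex, choose a bounded law for which it is not optimal. Join these laws by line segments to form a path. A number common to all $A_\tau$ would give a vertex that is optimal on the whole path, which is impossible. Lemma 6 gives the bound $cT^{1/2}$.

Finally, let $M\ge2$ and $\bar N<M$. Optimal schedules for $Q^{u_0}$ use only sizes $b-1$ and $b$. Those for the law of Lemma 4(ii) use both size $0$ and size $M$. So no schedule is optimal for both laws. ∎

## Appendix F: Proof of Theorem 4

Write $f_\theta$ for the MSE vector. At $\theta=0$ the covariance is $\Sigma=I+\mathbf{11}^\top$, and $\Sigma^2=I+5\,\mathbf{11}^\top$. For $|B|=l\ge1$,
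$$f_0(B)=6-\operatorname{tr}\big((\Sigma_{BB}+I)^{-1}(\Sigma^2)_{BB}\big)=6-\frac{1+5l}{2+l}-\frac{l-1}2 .$$
For sizes $0,1,2,3$, the values of $f_0(B)+\frac32|B|$ are $6,\ \frac{11}2,\ \frac{23}4,\ \frac{63}{10}$. So the optimal vertices are exactly the three singletons. Let $\mathcal S$ consist of them.

A single reading has law $N(0,3)$ for every $\theta$. Moreover,
$$f_\theta(\{1\})=4-\frac{2\theta+\theta^2}3,\qquad f_\theta(\{2\})=4+\frac{2\theta-\theta^2}3 .$$
For the pair of parameters $\pm\theta$ with small $\theta>0$, (11) gives $\Delta\ge\frac43\theta-O(\theta^2)$. The divergences vanish on $\mathcal S$ and are $O(\theta^2)$ elsewhere, and $\gamma$ is bounded away from zero. Apply Lemma 2 with $\theta=T^{-1/3}$. ∎

## Appendix G: Proof of Theorem 5

Since $\bar N=M$, the vertices of $\Pi$ are single configurations.

For (a), start from a configuration with maximal range, and pass to a maximal matrix $J_B$ above its matrix. The range is unchanged. Now apply Lemma 4(iii) and Lemma 5.

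The upper bounds in (b) and (c) follow from Theorem 1. For the lower bounds we build a rapidly oscillating perturbation that changes the MSE of $B$ but not the law of its readings.

### 1) An oscillating perturbation

Fix $s>0$, a unit vector $u$, and a vector $\xi\perp u$. Put $\Sigma_C=(s^{-2}I+J_C)^{-1}$ and $\sigma_C^s=\xi^\top\Sigma_C\xi$. Then $\sigma_C^s\to\sigma_C(\xi)\in[0,\infty]$ as $s\to\infty$.

**Lemma 7.** *Suppose that $J_Bu=0$ and $J_B\xi\ne0$. There are constants $A,K$ such that, for every $\omega\ge1$, there are centered laws $G_\pm$ with $\mathbb Ee^{\|X\|^2/A}\le A$ and the following properties. Here $\varepsilon_C=\exp(-\omega^2\sigma_C^s/2+K\omega)$.*

*(i) $\mathrm{KL}(p_C^{G_+}\|p_C^{G_-})\le\varepsilon_C^2$ for all $C$, and it is zero if $J_Cu=0$.*

*(ii) $|f_{G_+}(C)-f_{G_-}(C)|\le\varepsilon_C$ for all $C$.*

*(iii) $f_{G_-}(B)-f_{G_+}(B)\ge\exp(-\omega^2\sigma_B^s/2-K\omega)$.*

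*Proof.* In this proof, $\mathbb E$ refers to $X\sim N(0,s^2I)$, and $\mathbb E_C$ denotes conditioning on $Y_C$. Write $\sigma=\sigma_B^s$, and put
$$h(x)=\tfrac12\sin(u\cdot x)\sin(\omega\xi\cdot x),$$
$$\Psi_\pm(x)=1+e^{-\sigma/2}\big[\cosh(\xi\cdot x)+\sin(u\cdot x)\sinh(\xi\cdot x)\big]\pm h(x)\ \ge\ \tfrac12 .$$
Let $G_\pm$ have density $\Psi_\pm/Z$ with respect to $N(0,s^2I)$. The function $h$ is odd in $u\cdot x$. So the normalizer $Z\ge1$ and the second moment depend neither on the sign nor on $\omega$. The laws are centered because $\Psi_\pm$ are even, and the tail bound is uniform in $\omega$. By (1),
$$f_{G_\pm}(C)=\text{const}-\frac1Z\,\mathbb E\frac{\|\mathbb E_C[X\Psi_\pm]\|^2}{\mathbb E_C\Psi_\pm}.\tag{15}$$

Given $Y_C$, we have $X\sim N(\hat x,\Sigma_C)$ with $\hat x=\mathbb E_CX$. Hence
$$\mathbb E_C\big[(1,X)e^{\mathrm i\zeta\cdot X}\big]=(1,\ \hat x+\mathrm i\Sigma_C\zeta)\,e^{\mathrm i\zeta\cdot\hat x-\zeta^\top\Sigma_C\zeta/2}.$$
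The function $h$ contains only the frequencies $\pm\omega\xi\pm u$. For a suitable $K$ this gives
$$|\mathbb E_Ch|\le\varepsilon_C,\qquad\|\mathbb E_C[Xh]\|\le(1+\|\hat x\|)\,\varepsilon_C .\tag{16}$$
If $J_Cu=0$, then $u\cdot X$ is independent of $Y_C$ and the component of $X$ orthogonal to $u$, so $\mathbb E_Ch=0$.

The $\chi^2$ divergence between the two observation laws is $Z^{-1}\mathbb E[4(\mathbb E_Ch)^2/\mathbb E_C\Psi_-]\le8\,\mathbb E(\mathbb E_Ch)^2$. This proves (i), after enlarging $K$.

For vectors $a_\pm$ and numbers $b_\pm\ge1/2$,
$$\Big|\frac{\|a_+\|^2}{b_+}-\frac{\|a_-\|^2}{b_-}\Big|\le2(\|a_+\|+\|a_-\|)\|a_+-a_-\|+4\|a_-\|^2|b_+-b_-|.$$
Apply this inside (15). Since $\mathbb E\|X\Psi_\pm\|^2$ is bounded uniformly in $\omega$, (16) and Cauchy–Schwarz prove (ii), again after enlarging $K$.

For $C=B$, put $t=\xi\cdot\hat x\sim N(0,\kappa^2)$. Here $\kappa^2=s^2\|\xi\|^2-\sigma>0$, because $J_B\xi\ne0$. By the independence above, $\mathbb E_B\Psi_\pm=1+\cosh t$, and the part of $\mathbb E_B[X\Psi_\pm]$ orthogonal to $u$ does not depend on the sign. With $\beta=\mathbb E[(u\cdot X)\sin(u\cdot X)]=s^2e^{-s^2/2}$, the remaining part is
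$$\mathbb E_B[(u\cdot X)\Psi_\pm]=\beta\big(\sinh t\pm\tfrac12e^{-\omega^2\sigma/2}\sin\omega t\big).$$
So (15) gives
$$f_{G_-}(B)-f_{G_+}(B)=\frac{2\beta^2}Z\,e^{-\omega^2\sigma/2}\,\mathbb E[\tanh(t/2)\sin\omega t].$$
The identity $\tanh(t/2)=2\int_0^\infty\frac{\sin kt}{\sinh\pi k}\,dk$ from [17] and Fubini's theorem yield
$$\mathbb E[\tanh(t/2)\sin\omega t]=\int_0^\infty\frac{e^{-\kappa^2(k-\omega)^2/2}-e^{-\kappa^2(k+\omega)^2/2}}{\sinh\pi k}\,dk .$$
The integrand is nonnegative. On $[\omega,\omega+1]$ it is at least $(e^{-\kappa^2/2}-e^{-2\kappa^2})e^{-\pi(\omega+1)}$. This proves (iii). ∎

### 2) Placing the perturbation at a tie

In addition to the hypotheses of Lemma 7, assume the following.

- We have $\sigma:=\sigma_B^s<\sigma_C^s$ whenever $J_C\ne J_B$.
- There is a path $(Q_\tau)$ in the ball of radius $L/2$ such that $B$ is not optimal for $Q_0$, and all optimal configurations for $Q_1$ have matrix $J_B$.

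Put $\sigma'=\min_{C:J_Cu\ne0}\sigma_C^s$. For a fixed $\vartheta>0$, take
$$\omega^2=\vartheta\log T,\qquad R=(\log T)^{2/3},\qquad w=e^{-(\log T)^{3/4}},$$
$$P_{\tau,\pm}=(1-w)Q_\tau+w\,G_\pm*\delta_{Ru_0}.$$
Under these laws $\mathbb Ee^{\|X\|/L}\le e^{1/2}+Kwe^{R/L}$, so they lie in $\mathcal E_L$ for large $T$.

By Lemma 3 and $wR^2\to0$, we have $f_{P_{\tau,\pm}}\to f_{Q_\tau}$ uniformly in $\tau$. For each large $T$, the intermediate value theorem therefore gives a $\tau$ at which $\frac12(f_{P_{\tau,+}}+f_{P_{\tau,-}})$ is minimized both by $B$ and by some $C$ with $J_C\ne J_B$. Take $P_\pm=P_{\tau,\pm}$.

As $G_\pm$ have the same mean, Lemma 3 gives
$$f_{P_+}-f_{P_-}=w(f_{G_+}-f_{G_-})+O(e^{-R^2/K})$$
in every coordinate. Here $w=T^{-o(1)}$, and the remainder is smaller than every power of $T$. By Lemma 7(ii) and (iii), the coordinate $B$ dominates the coordinate $C$. So (11) gives
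$$\Delta\ge T^{-\vartheta\sigma/2-o(1)}.\tag{17}$$
By Lemma 7(i) and convexity of the divergence, every configuration $C$ satisfies
$$\mathrm{KL}(p_C^{P_+}\|p_C^{P_-})\le T^{-\vartheta\sigma_C^s+o(1)}\,\mathbf 1\{J_Cu\ne0\}.\tag{18}$$

### 3) Part (b)

Fix $a'\in(\alpha,1)$, and choose $\xi$ and a unit vector $u$ whose ratio in (3) is below $a'$. A minimizer of the numerator has $u$ in its kernel and $\xi$ in its range, so $\xi\perp u$. The denominator is finite by Lemma 1. Fix $s$ so large that $\min_C\sigma_C^s<a'\sigma'$.

Distinct matrices $J_C$ with $J_Cu=0$ give distinct quadratic forms $\Sigma_C$ on $u^\perp$. Perturb $\xi$ slightly within $u^\perp$ so that these forms take distinct values and the strict inequality is kept. Then a unique matrix $J_B$ minimizes $\sigma_C^s$. It has three properties.

- $J_Bu=0$, because $\sigma<\sigma'$.
- $J_B\xi\ne0$, because $\sigma<\sigma'\le s^2\|\xi\|^2$.
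- $J_B$ is maximal, because $J_C\succeq J_B$ implies $\sigma_C^s\le\sigma_B^s$.

Let $Q_1$ be the law of Lemma 4(iii), let $Q_0=Q^u$, and join them by a line segment. The configuration $B$ is not optimal for $Q^u$, since $J_Bu=0$ and some admissible configuration has full rank. There are finitely many choices of $B$, so the radius of this path is bounded independently of $a'$. This fixes $L_0$.

Take $\vartheta=(1+\eta)/\sigma'$ with $\eta>0$. By (18), all divergences are $o(1/T)$. Apply Lemma 2 with $\mathcal S=\mathcal B$ and $\gamma=1$. With (17), it gives
$$\mathcal R_T(\mathcal E_L)\ge T^{1-(1+\eta)a'/2-o(1)}.$$
Let $\eta\downarrow0$ and $a'\downarrow\alpha$.

### 4) Part (c)

The ratio in (3) equals $a$ when $\xi$ is parallel to some $h_k$ and $u\perp h_k$. In every other case it equals $1$. So $\alpha=a$.

Take $B=\{1\}$, $\xi=h_1$ and a unit vector $u\perp h_1$. As $s\to\infty$,
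$$\sigma=\sigma^s_{\{1\}}\to a,\qquad\sigma^s_{\{3\}}\to1,\qquad\sigma^s_{\{2\}}\to\infty,\qquad\sigma^s_\emptyset\to\infty .$$
For large $s$, therefore, $B$ is the unique minimizer of $\sigma_C^s$, and $\sigma'=\sigma_{\{3\}}^s$.

Let $x_\tau$ run along the short arc of the unit circle from $h_2$ to $h_1$, and put $Q_\tau=Q^{x_\tau}$. On this arc, $(h_k\cdot x_\tau)^2/a\ge(h_1\cdot h_2)^2/a>1$ for $k=1,2$. So $\{3\}$ and $\emptyset$ are suboptimal by a fixed margin along the whole path. The unique optimum is $\{2\}$ at $\tau=0$ and $\{1\}$ at $\tau=1$. The construction in 2) applies, and Lemma 2 may be used with $\mathcal S=\{\{1\},\{2\}\}$ and a fixed $\gamma>0$.

Take $\vartheta=2/(2\sigma'+\sigma)$, with $s$ so large that $\vartheta\sigma_{\{2\}}^s>1$. By (18), the divergences on $\mathcal S$ are $o(1/T)$, and we may take $I_1=T^{-\vartheta\sigma'+o(1)}$. We have
$$1-\frac{\vartheta\sigma}2=\vartheta\sigma'=\frac2{2+\sigma/\sigma'}.$$
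Lemma 2 and (17) therefore give $\mathcal R_T(\mathcal E_L)\ge T^{2/(2+\sigma/\sigma')-o(1)}$ for every $L\ge2$. Since $\sigma/\sigma'\to a$ as $s\to\infty$, the proof is complete. ∎
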